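# Ergodic Stabilization under Information Constraints: The Optimal Splitting Bound from the Law of the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much channel capacity can be shown to be necessary for ergodic stabilization of a nonlinear stochastic system, given the stationary distribution of its Jacobian. Garcia, Kawan and Yüksel stated that the mean logarithm of any principal minor that is bounded away from zero is a lower bound. We show that this is false in general, and we find the optimal replacement.

Our systems have additive control, i.i.d. noise and an initial density. Their maps are injective and $C^1$, with invertible Jacobians that are block triangular for a given partial order. Weight each block by its mean log-determinant, assumed finite. We prove that the capacity is at least the largest weight of a set of blocks that contains everything downstream of its non-scalar members. For diffeomorphisms, every set of blocks is allowed.

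The main result is a matching construction. Take any compactly supported distribution on the triangular matrices with positive block determinants, and any noiseless channel whose capacity strictly exceeds the bound. We build a smooth system in the class, an initial law and a stabilizing policy that have exactly this Jacobian distribution.

## I. INTRODUCTION

A data-rate theorem tells us how many bits per time step a controller must receive in order to stabilize a plant. We study this question for

$$x_{t+1}=f(x_t,w_t)+Bu_t, \tag{1}$$

with state $x_t\in\mathbb R^N$, control $u_t$ and i.i.d. noise $w_t$ of law $\nu$. At time $t$, a coder that has seen $x_0,\dots,x_t$ selects a symbol $q_t$ from an alphabet of size $M$. A controller that has seen $q_0,\dots,q_t$ then selects $u_t$. Both act through Borel maps that may depend on $t$, and together they form a *policy*. The capacity of the channel is $C=\log M$.

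For a linear plant, the classical bound is read off the system matrix. The nonlinear bounds in [1], [2], [3] are averages of functions of the Jacobian. We look for the best bound that can be computed in any way from the distribution of the Jacobian, together with the knowledge of which groups of coordinates drive which others.

### A. Notation

Logarithms of numbers are to base 2, and $[a;b]$ is an interval of integers. We write $f_w=f(\cdot,w)$, and $m$ is Lebesgue measure. Vectors carry the maximum norm and matrices the induced norm. A *cube* is closed and has sides parallel to the axes, and $\mathbb B(r)=[-r,r]^N$. The first standard basis vector of any Euclidean space is $e_1$. For $p\subseteq[1;N]$, the principal submatrix of $Df_w$ indexed by $p$ is $Df^p_w$.

### B. Asymptotic Ergodicity

Let $\mu$ be the law of the path $(x_t)_{t\ge0}$, and let $\theta$ be the left shift on paths.

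**Definition 1.** The state process is *asymptotically mean stationary* (AMS), with asymptotic mean $Q$, if $\frac1T\sum_{t<T}\mu(\theta^{-t}A)\to Q(A)$ for every Borel set $A$ of paths. It is *AMS ergodic* if the stationary measure $Q$ is also ergodic.

The one-time marginal of $Q$ is again denoted by $Q$. By definition, $\mu(A)=Q(A)$ whenever $\theta^{-1}A=A$. For an AMS ergodic process, Birkhoff's theorem therefore gives

$$\frac1T\sum_{t<T}h(x_t)\to\int h\,dQ\quad\text{almost surely} \tag{2}$$

for every real-valued Borel function $h\in L^1(Q)$.

**Definition 2.** The *Jacobian law* of an AMS closed loop is the distribution $\eta$ of the matrix $Df_w(x)$ under $Q\times\nu$.

### C. Problem Motivation

For injective $C^1$ maps with determinant bounded away from zero, and a bounded initial density, AMS ergodicity implies [2, Theorem 4.1]

$$\iint\log|\det Df_w(x)|\,dQ\,d\nu\le C. \tag{3}$$

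Contracting directions can cancel expanding ones in (3). To avoid this, [1] introduces the family $\Gamma$ of sets $p$ with $\inf_{x,w}|\det Df_w^p(x)|>0$. Theorem 2 of that paper asserts that

$$\iint\log|\det Df^p_w(x)|\,dQ\,d\nu\le C \tag{4}$$

for every $p\in\Gamma$.

The hypotheses of that theorem are as follows. The map $f$ is Borel, the noise is i.i.d., each $f_w$ is injective and $C^1$, the initial state is independent of the noise and has a bounded density, and $\Gamma$ is non-empty. There is also a boundedness condition on conditional densities of $x_0$, which follows on dividing the bounded joint density by a marginal density. These hypotheses do not suffice.

**Example 1.** Consider $x_{t+1}=Ax_t+w_t+u_t$ in $\mathbb R^2$, with standard Gaussian noise and

$$A=\begin{bmatrix}a&1\\-a^2-\frac14&-a\end{bmatrix},\qquad a>1.$$

Since $A^2=-\frac14\mathrm{Id}$, the matrix is stable. With $u_t=0$ and the stationary Gaussian initial law, the process is stationary and ergodic at capacity zero. All the hypotheses above hold, yet (4) with $p=\{1\}$ reads $\log a\le0$.

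The volume estimate in [1] treats the coordinates outside $p$ as fixed parameters at every step. After one step, however, they depend on the coordinates inside $p$. Here the first coordinate is multiplied over two steps by $-\frac14$, and not by $a^2$.

One might expect to repair (4) by requiring $p$ to be a union of diagonal blocks of a cascade. Even this is not enough, and the right condition involves the dimensions of the blocks.

**Example 2.** Take four planar subsystems. Subsystem 1 drives 3, and subsystem 2 drives both 3 and 4. Suppose the diagonal blocks of the Jacobian have mean log-determinants $5,2,-1,-6$. Then (3) gives $C\ge0$, while (4) would give $C\ge7$.

Our results show that $C\ge7$ does hold if every $f_w$ is a diffeomorphism of $\mathbb R^8$. If the maps are only injective, the correct bound is $C\ge4$, and every noiseless channel with $C>4$ stabilizes some system with these data. If subsystems 1 and 2 are scalar instead, the bound returns to $7$.

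## II. LITERATURE REVIEW AND BOUNDS FROM THE LINEARIZATION

For linear systems, the critical rate is the sum of the logarithms of the moduli of the unstable eigenvalues [4], [5]. The exact alphabet size for a scalar plant was found in [6]. For deterministic nonlinear systems, the rate needed for set invariance is described by topological feedback entropy [7] and invariance entropy [8].

In the stochastic setting, Yüksel [3] obtained (3) by information-theoretic methods under a recurrence assumption. Kawan and Yüksel [9] developed a method that counts control sequences and compares volumes. It led to (3) for AMS ergodic processes in [2], and to the splitting idea of [1]. A bound on invariant subbundles of semilinear systems is given in [9, Theorem VI.2]. Our lower bound uses this counting method. Its new ingredient is a criterion for injectivity on coordinate slices.

The work closest to our optimality theorem is Kawan's study of uniformly hyperbolic sets [10]. There the invariance entropy is bounded below by unstable Lyapunov exponents minus a metric entropy, and it is observed that an attractor needs no communication. It was thus known that positive exponents alone need not cost bits. Interconnected systems have been studied through subsystem invariance entropy [11] and through topological entropy bounds that use the diagonal Jacobian blocks of a cascade [12]. Rate-cost tradeoffs for general nonlinear plants are treated in [13]. To our knowledge, no earlier work determines the capacity that a given Jacobian law forces, even when there is only one block.

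Two geometric ideas in our construction are classical. Cutting and restacking comes from the baker's map and the horseshoe. Storing the branch of a many-to-one map in a contracting direction comes from the solenoid [14]. The optimization problem that appears in the bound is Picard's maximal closure problem [15].

## III. RESULTS

Write $\mathbb R^N=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_k}$ and $x=(x^1,\dots,x^k)$. Fix a partial order $\preceq$ on $[1;k]$, labelled so that $i\prec j$ implies $i<j$. A map $g=(g^1,\dots,g^k)$ is *triangular* if each $g^j$ depends only on the blocks $x^i$ with $i\preceq j$. Every system has such a structure: one may take $k=1$, or use the strongly connected components of its interaction graph.

The triangular matrices form an algebra, so they are closed under products and inverses. A $C^1$ map is triangular exactly when all its Jacobians are. Let $\mathcal G^+$ be the group of triangular matrices whose diagonal blocks $A_{ii}$ all have positive determinant.

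Throughout, $\mathcal F$ is one of the following two classes, and $E$ is the associated set of *edges*.

- **Injective class.** $\mathcal F$ consists of the injective triangular $C^1$ maps of $\mathbb R^N$ with everywhere invertible Jacobian, and $E=\{(i,j):i\prec j,\ n_i\ge2\}$.
- **Diffeomorphism class.** $\mathcal F$ consists of the triangular $C^1$ diffeomorphisms of $\mathbb R^N$ onto itself, and $E=\emptyset$.

Both classes contain the translations and are closed under composition.

Call $I\subseteq[1;k]$ *closed* if $i\in I$ and $(i,j)\in E$ imply $j\in I$. When the integrals are finite, define

$$\lambda_i=\int\log|\det A_{ii}|\,d\eta(A),\qquad \Lambda(\eta)=\max_{I\text{ closed}}\ \sum_{i\in I}\lambda_i. \tag{5}$$

The empty set and the full set are closed, so $\Lambda(\eta)\ge\max\{0,\sum_i\lambda_i\}$. In the diffeomorphism class, $\Lambda(\eta)=\sum_i\max\{0,\lambda_i\}$.

We impose the following on (1).

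- **(A1)** The noise takes values in a standard Borel space, and $f$ is Borel.
- **(A2)** The noise is i.i.d. and independent of $x_0$.
- **(A3)** The law $\pi_0$ of $x_0$ has a density.
- **(A4)** Every $f_w$ belongs to $\mathcal F$.

**Theorem 1.** *Assume (A1)–(A4), and suppose that a policy over a noiseless channel of capacity $C$ makes the state process AMS ergodic. Let $I$ be closed, and put*

$$\ell_I(x,w)=\sum_{i\in I}\log|\det (Df_w(x))_{ii}|.$$

*If the negative part of $\ell_I$ is $Q\times\nu$-integrable, then $\iint\ell_I\,dQ\,d\nu\le C$. In particular, if all $\lambda_i$ are finite, then*

$$\Lambda(\eta)\le C. \tag{6}$$

Our main result is the following converse.

**Theorem 2.** *Let $\eta$ be a probability measure supported on a compact subset of $\mathcal G^+$, and let $M$ be an integer with $\log M>\Lambda(\eta)$. Then there are a system and an initial law satisfying (A1)–(A4), with $B=\mathrm{Id}$, and a policy with $M$ symbols, such that the state process is AMS ergodic and its Jacobian law is exactly $\eta$. The following can be arranged as well.*

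*(a) Every $f_w$ is $C^\infty$, and the state stays in a fixed bounded set. Almost surely, $f_{w_t}$ is affine near $x_t$ for all $t$.*

*(b) The noise is a pair $w=(W,\xi)$ of independent variables, and $\xi$ enters additively. The law of $\xi$ can be any prescribed law with bounded support and bounded density. If $\eta$ is a point mass, then $W$ is constant.*

*(c) The density of $\pi_0$ is bounded. Also $\inf_{x,w}|\det(Df_w(x))_{ii}|>0$ for every block $i$, except possibly scalar blocks at which an edge ends.*

No edge ends at block 1. By (c), these systems therefore satisfy all the hypotheses of [1].

Let $M^*(\eta)$ be the least alphabet size among all AMS ergodic closed loops that satisfy (A1)–(A4) and have Jacobian law $\eta$. Thus $\log M^*(\eta)$ is the best capacity bound for the class that depends only on $\eta$. The two theorems give the following at once.

**Corollary 1.** *For every $\eta$ with compact support in $\mathcal G^+$,*

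$$\big\lceil 2^{\Lambda(\eta)}\big\rceil\le M^*(\eta)\le\big\lfloor 2^{\Lambda(\eta)}\big\rfloor+1 .$$

*The two sides agree unless $2^{\Lambda(\eta)}$ is an integer.*

We can also say exactly which instances of (4) are true.

**Corollary 2.** *Let $p\subseteq[1;N]$ be non-empty. If $p$ is the set of coordinates of a closed set of blocks, then (4) holds for every AMS ergodic closed loop satisfying (A1)–(A4) with $p\in\Gamma$. For every other $p$, the left side of (4) is unbounded over such closed loops, even if we require $C\le1$ and all the hypotheses of [1].*

**Remark 1.** For $k=1$, Corollary 1 says that the determinant bound (3) is optimal up to integer rounding. Lyapunov exponents and higher derivatives along trajectories do not help either. Let $\det A>0$ and $M>\max\{1,\det A\}$. Theorem 2 gives a smooth diffeomorphism $g$ such that $x_{t+1}=g(x_t)+\xi_t+u_t$ is stabilized with $M$ symbols, and $Dg\equiv A$ near every state visited. For $A=\mathrm{diag}(a,1/a)$, one bit suffices however large $a$ is. The linear system with the same matrix needs $\log a$ bits.

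**Remark 2.** The motivating applications of [1] survive. For an invertible linear system in real Schur form, (6) is the classical eigenvalue bound. The nonlinear example of [1] is a cascade of two scalar blocks, so Theorem 1 proves the inequality claimed for it.

On the other hand, optimizing (4) over coordinates, as proposed in [1, Remark 3], cannot work without a triangularity requirement. All the matrices in Example 1 are similar, so the supremum is infinite for one fixed stable system.

**Remark 3.** Theorem 1 also holds over a discrete memoryless channel with finite alphabets and feedback, with $C$ its Shannon capacity. This is the multidimensional extension asked for in the conclusions of [1]. The proof is at the end of Section IV-A.

## IV. PROOFS

### A. Proof of Theorem 1

Let $\varphi(t,x,u,w)$ be the state at time $t$ for initial state $x$, control sequence $u$ and noise sequence $w$. The map $\varphi(T,\cdot,u,w)$ belongs to $\mathcal F$. We will apply the change of variables formula to it on coordinate slices, which the next lemma permits.

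**Lemma 1.** *Let $g\in\mathcal F$ and let $I$ be closed. Suppose that $x^i=\tilde x^i$ for all $i\notin I$, and $g^i(x)=g^i(\tilde x)$ for all $i\in I$. Then $x=\tilde x$.*

*Proof.* Call block $i$ *faithful* if $g^i$ is injective in $x^i$ whenever the blocks $j\prec i$ are held fixed. Scalar blocks are faithful, since $\partial g^i/\partial x^i$ never vanishes.

In the diffeomorphism class, every block is faithful. Indeed, $g^{-1}$ has triangular Jacobians and is therefore triangular. Suppose two points agree in all blocks $j\prec i$ and have the same value of $g^i$. Then their images agree in all blocks $j\preceq i$. Applying $g^{-1}$ shows that the points agree in block $i$.

In the diffeomorphism class put $U=\emptyset$. In the injective class put

$$U=\{j:\ i\preceq j\text{ for some }i\in I\text{ with }n_i\ge2\}.$$

In both cases $U\subseteq I$, the blocks in $I\setminus U$ are faithful, and all predecessors of a block outside $U$ lie outside $U$. Induction on $j$ gives $x^j=\tilde x^j$ for all $j\notin U$. Hence $g^j(x)=g^j(\tilde x)$ for $j\notin U$. The same holds for $j\in U$ by hypothesis. Injectivity of $g$ now gives $x=\tilde x$. ∎

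**Lemma 2.** *In the setting of Theorem 1, let $g(x,w)$ be a real-valued Borel function that is $Q\times\nu$-integrable. Then $\frac1T\sum_{t<T}g(x_t,w_t)\to\iint g\,dQ\,d\nu$ in probability.*

*Proof.* A bar denotes integration in $w$. The variable $w_t$ is independent of $x_0,\dots,x_t,w_0,\dots,w_{t-1}$. If $g$ is bounded, then $g(x_t,w_t)-\bar g(x_t)$ is a bounded martingale difference sequence, and the claim follows from (2).

For general $g$ we use the stopping argument behind Lenglart's inequality [16]. Fix $\delta\in(0,1)$, and choose a bounded $g_0$ such that $r=|g-g_0|$ has integral less than $\delta^2$. The set $Z=\{\bar r=\infty\}$ is $Q$-null. Visiting $Z$ infinitely often is a shift-invariant event of $Q$-measure zero, so it has $\mu$-measure zero. We may thus set $r(x,w)=0$ for $x\in Z$, which almost surely changes the time averages by $o(1)$.

Let $\chi_t$ be the indicator of the event $\sum_{s\le t}\bar r(x_s)\le\delta^2T$. Then

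$$\mathbb E\sum_{t<T}\chi_t\,r(x_t,w_t)=\mathbb E\sum_{t<T}\chi_t\,\bar r(x_t)\le\delta^2T.$$

By (2), the probability that $\chi_0=\dots=\chi_{T-1}=1$ tends to one. Markov's inequality yields

$$\limsup_{T\to\infty} P\Big(\sum_{t<T}r(x_t,w_t)>\delta T\Big)\le\delta .$$

Combine this with the bounded case for $g_0$, and let $\delta\to0$. ∎

*Proof of Theorem 1.* Assume $I\ne\emptyset$, and fix a real number $a<\iint\ell_I\,dQ\,d\nu$. Let $\varrho$ be the density of $\pi_0$. Choose a cube $X$ and a number $b$ with

$$Q(X)>\tfrac12,\qquad P\big(x_0\in X,\ \varrho(x_0)\le b\big)>\tfrac34 .$$

The AMS property gives $P(x_T\in X)>\frac12$ for infinitely many $T$. Lemma 2, applied to $\min\{\ell_I,L\}$ with $L$ large, shows that $\sum_{t<T}\ell_I(x_t,w_t)\ge Ta$ with probability tending to one. So for infinitely many $T$, the event

$$\Omega_T=\Big\{x_0\in X,\ x_T\in X,\ \varrho(x_0)\le b,\ \sum_{t<T}\ell_I(x_t,w_t)\ge Ta\Big\}$$

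has probability at least $\frac18$.

For fixed sequences $u$ and $w$, define

$$S(u,w)=\Big\{x\in X:\ \varphi(T,x,u,w)\in X,\ \sum_{t<T}\ell_I\big(\varphi(t,x,u,w),w_t\big)\ge Ta\Big\}.$$

A superscript $I$ denotes projection onto the blocks in $I$. Hold the other blocks of $x$ fixed. By Lemma 1, the map $x^I\mapsto\varphi^I(T,x,u,w)$ is injective. Its Jacobian is block triangular, and diagonal blocks multiply under composition. Its determinant therefore has modulus at least $2^{Ta}$ on the slice of $S(u,w)$.

The image of this slice lies in $X^I$, so the slice has measure at most $2^{-Ta}m(X^I)$. By Fubini's theorem, $m(S(u,w))\le2^{-Ta}m(X)$.

The controller can produce at most $M^T$ control sequences of length $T$. Since $x_0$ is independent of the noise, we obtain

$$\tfrac18\le P(\Omega_T)\le M^T\,b\,m(X)\,2^{-Ta} \tag{7}$$

for infinitely many $T$. Hence $a\le\log M$. ∎

*Proof of Remark 3.* We use the change of measure from the strong converse for channels with feedback [17]. Let $V(q'|q)$ be the channel. The coder now also sees past outputs, and the controller sees only outputs. Lemma 2 is unaffected.

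There is an output law $V^*$ such that the relative entropy of $V(\cdot|q)$ with respect to $V^*$ is at most $C$ for every input $q$ [18, Theorem 4.5.1]. The variables $\log\big(V(q_t'|q_t)/V^*(q_t')\big)$ are almost surely bounded and have conditional mean at most $C$. For any $\epsilon>0$, we may therefore add to $\Omega_T$ the condition

$$\prod_{t<T}V(q'_t|q_t)\le2^{T(C+\epsilon)}\prod_{t<T}V^*(q_t')$$

and keep $P(\Omega_T)\ge\frac18$ for infinitely many $T$.

Given $x_0$ and the noise, the left side is the probability of the output word, and this word determines the controls. Summing over output words gives (7) with $2^{T(C+\epsilon)}$ in place of $M^T$. ∎

### B. Rearranging Cubes

We first describe the idea behind Theorem 2. Over $T$ steps of linear motion, a cube becomes a long thin parallelepiped. A continuous map cannot tear this set apart, but a quantized control can. Only $3^N$ translations are needed to break it into arbitrarily small separated cubes, a negligible cost when $T$ is large.

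A smooth injective map can then repack these cubes while acting as a translation on each. After that, only the volume in each block matters. Excess volume is either removed through the channel or passed downstream along an edge. The next lemma determines the amounts.

**Lemma 3.** *There are numbers $r_i\ge0$, and $\kappa_{ij}\ge0$ for $(i,j)\in E$, such that $\sum_ir_i=\Lambda(\eta)$ and*

$$\lambda_i\le r_i+\sum_{j:(i,j)\in E}\kappa_{ij}-\sum_{j:(j,i)\in E}\kappa_{ji}\qquad\text{for all }i. \tag{8}$$

*Proof.* This is the duality for maximal closures [15]. Maximize $\sum_i\lambda_iz_i$ subject to $0\le z_i\le1$ and $z_i\le z_j$ for $(i,j)\in E$. Indicators of closed sets are feasible. Conversely, a feasible $z$ is the average over $s\in(0,1)$ of the indicators of the closed sets $\{i:z_i>s\}$. The maximum is thus $\Lambda(\eta)$. The dual linear program minimizes $\sum_ir_i$ subject to (8) and nonnegativity. ∎

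We say that a map *rearranges* a compact set if it agrees with a translation near each point of that set. We call a map *regular* if it is $C^\infty$, belongs to $\mathcal F$, and has block determinants bounded away from zero, except possibly in scalar blocks at which an edge ends. Compositions of regular maps are regular.

The following lemma is a standard case of isotopy extension [19].

**Lemma 4.** *Let $X_1,\dots,X_J\subset\mathbb R^n$ be disjoint cubes whose translates $X_l+y_l$ are also disjoint. If $n=1$, assume that the translates occur in the same order. Then some $C^\infty$ diffeomorphism of $\mathbb R^n$, equal to the identity outside a compact set, equals $x\mapsto x+y_l$ near each $X_l$.*

*Proof.* Join the initial and final tuples of centers by a smooth path of tuples of distinct points. For $n\ge2$, the space of such tuples is open and connected. For $n=1$, use the straight path.

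After this path is multiplied by a large constant, cubes of the given sizes centered on it remain disjoint. Multiplying the centers of disjoint cubes by any factor at least one also keeps them disjoint. So we can move the cubes to their targets without collisions: spread the centers, follow the enlarged path, and contract the centers.

By compactness, the cubes stay a positive distance apart. Using bump functions, take a compactly supported time-dependent vector field that equals the velocity of each cube near that cube. Its flow gives the required map. ∎

The next map transfers information along an edge. It is the only place in the construction where the condition $n_i\ge2$ is used, and the only map that is not onto.

**Lemma 5.** *Let $(i,j)\in E$ and $R>0$. There are $L>2R$ and a regular map $\Theta$ that changes only blocks $i$ and $j$, and acts on them by*

$$(y+lLe_1,\ z)\longmapsto(y,\ z+4lRe_1) \tag{9}$$

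*whenever $\|y\|\le R$, $\|z\|\le R$ and $l\in\mathbb Z$.*

*Proof.* Take a smooth simple closed plane curve that contains a straight segment. After enlarging it and moving it rigidly, it has an arc-length parametrization $\omega$, of period $L>2R$, and a unit normal $\mathbf n$ with two properties:

- $\omega(s)=(s,0)$ and $\mathbf n(s)=(0,1)$ for $|s|\le R$;
- $H(s,r)=\omega(s)+r\,\mathbf n(s)$ smoothly embeds $(\mathbb R/L\mathbb Z)\times[-2R,2R]$ in the plane.

The second property comes from the tubular neighborhood theorem.

Let $\psi:\mathbb R\to(-2R,2R)$ be a smooth diffeomorphism that is the identity on $[-R,R]$. Let $\beta_0:\mathbb R\to\mathbb R$ be smooth, zero on $[-R,R]$, and such that $\beta_0(s+L)=\beta_0(s)+1$. For $y\in\mathbb R^{n_i}$ put

$$\Sigma(y)=\Big(\frac{y_1}{\psi'(y_2)},\ \psi(y_2)\Big),\qquad h(y)=\big(H(\Sigma(y)),y_3,\dots,y_{n_i}\big),\qquad\beta(y)=\beta_0\Big(\frac{y_1}{\psi'(y_2)}\Big).$$

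As a function of $(y_1,y_2)$, the map $\Sigma$ is injective with determinant one. Hence $|\det Dh|$ is bounded away from zero. For $\|y\|\le R$ we have $h(y+lLe_1)=y$ and $\beta(y+lLe_1)=l$.

Suppose $h(y)=h(\tilde y)$ with $y\ne\tilde y$. Then $\Sigma(y)-\Sigma(\tilde y)$ is a nonzero integer multiple of $(L,0)$, and so

$$|\beta(y)-\beta(\tilde y)|\ge1. \tag{10}$$

On $\mathbb R^{n_j}$, put $\Psi=\psi$ if $n_j=1$, and otherwise

$$\Psi(z)=\big(\psi(z_1),\ z_2/\psi'(z_1),\ z_3,\dots,z_{n_j}\big).$$

This map is injective, has invertible Jacobian, and is the identity for $\|z\|\le R$. Its determinant is one when $n_j\ge2$. Define

$$\Theta^i(x)=h(x^i),\qquad\Theta^j(x)=\Psi(x^j)+4R\,\beta(x^i)\,e_1,$$

and leave the other blocks unchanged. The map is triangular because $i\prec j$. It satisfies (9) and has the required block determinants.

It remains to check injectivity. Suppose $\Theta(x)=\Theta(\tilde x)$. The first coordinates of $\Psi(x^j)$ and $\Psi(\tilde x^j)$ differ by less than $4R$, so $|\beta(x^i)-\beta(\tilde x^i)|<1$. By (10), $x^i=\tilde x^i$. Injectivity of $\Psi$ then gives $x=\tilde x$. ∎

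Now let $a_{ij}$, for $(i,j)\in E$, be positive integers, and let $d$ be a positive integer multiple of their product. Put

$$v_i=\prod_{j:(i,j)\in E}a_{ij}\Big/\prod_{j:(j,i)\in E}a_{ji}. \tag{11}$$

**Definition 3.** A *pile* is a product $K^1\times\dots\times K^k$ in which each $K^i\subset\mathbb R^{n_i}$ is a union of exactly $v_id^{n_i}$ disjoint cubes of side $1/d$.

Let $\mathbf e\in\mathbb R^N$ be the vector all of whose blocks equal $e_1$.

**Lemma 6.** *Let $\rho'>\rho>1$ and $c_s=2s\rho'\mathbf e$. Suppose that each of $K_0,\dots,K_{\tau-1}$ is either a pile contained in $\mathbb B(\rho)$ or the cube $\mathbb B(\rho)$ itself. Then there is a regular map $F$ that rearranges every $c_s+K_s$. It maps $c_s+K_s$ into $c_s+\mathbb B(1)$ if $K_s$ is a pile, and is the identity on $c_s+K_s$ otherwise.*

*Proof.* A *row* is a list of products $X_s=\prod_iX^i_s$, for $s\in[0;\tau-1]$, with two properties:

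- each $X_s^i$ is a non-empty finite union of disjoint cubes of equal size;
- in each block $i$, every point of $X_s^i$ has smaller first coordinate than every point of $X^i_{s+1}$.

Two rows are *equivalent* if the numbers and sizes of their cubes agree for all $i$ and $s$. Applying Lemma 4 in each block gives a regular diffeomorphism that rearranges each member of a row onto the corresponding member of any equivalent row. In scalar blocks, the cubes are matched from left to right.

Start with the row $(c_s+K_s)_s$ and process the edges one at a time. Let $E'$ be the set of edges not yet processed. We maintain two conditions. If $K_s$ is not a pile, then $X_s$ is a translate of $\mathbb B(\rho)$. If $K_s$ is a pile, then $X^i_s$ consists of

$$d^{n_i}\prod_{j:(i,j)\in E'}a_{ij}\Big/\prod_{j:(j,i)\in E'}a_{ji} \tag{12}$$

cubes of side $1/d$. By the choice of $d$, this number is divisible by $a_{ij}$ whenever $(i,j)\in E'$.

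To process $(i,j)\in E'$, write $a=a_{ij}$ and choose sets $Y_s\subset\mathbb R^{n_i}$ as follows.

- If $K_s$ is a pile, let $Y_s$ be a union of disjoint cubes of side $1/d$, with $1/a$ times as many cubes as $X_s^i$. Put $J_s=[sa;sa+a-1]$.
- Otherwise, let $Y_s$ be a translate of $X_s^i$, and put $J_s=\{sa\}$.

Place the $Y_s$ in increasing order along the first axis. Take $R$ so large that all $Y_s$ and all $X^j_s$ lie in the open cubes of radius $R$ about the origin. Let $L$ and $\Theta$ be given by Lemma 5.

First pass to the equivalent row in which $X^i_s$ is replaced by $\bigcup_{l\in J_s}(Y_s+lLe_1)$. Then apply $\Theta$. By (9), it rearranges the $s$-th member onto the product whose factors in blocks $i$ and $j$ are

$$Y_s\qquad\text{and}\qquad\bigcup_{l\in J_s}(X^j_s+4lRe_1).$$

The intervals $J_s$ are disjoint and increasing, so these products again form a row. For each pile, the count in block $i$ has been divided by $a$, and the count in block $j$ has been multiplied by $a$. This is (12) with $(i,j)$ removed from $E'$.

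When no edges remain, each former pile has $d^{n_i}$ cubes of side $1/d$ in block $i$. That many fit disjointly into $[-1,1]^{n_i}$. A final equivalence moves each former pile into $c_s+\mathbb B(1)$ and returns each large cube to its original position.

Let $F$ be the composition of all the maps used. On a large cube it is a translation that maps the cube onto itself, so it is the identity there. ∎

The last lemma inserts a prescribed matrix near a prescribed point.

**Lemma 7.** *Let $\mathcal K\subset\mathcal G^+$ be compact and let $\rho>0$. There are $\rho'>\rho$ and triangular $C^\infty$ diffeomorphisms $g_A$, for $A\in\mathcal K$, jointly Borel in $(A,x)$, such that:*

- *$g_A(x)=Ax\in\mathbb B(\rho')$ for $x\in\mathbb B(\rho)$;*
- *$g_A(x)=x$ if $\|x^i\|\ge\rho'$ for all $i$;*
- *the block determinants of $Dg_A(x)$ are bounded away from zero, uniformly in $A$ and $x$.*

*Proof.* The Lie group $\mathcal G^+$ is connected, and its Lie algebra is the algebra of triangular matrices. So each $A_0\in\mathcal G^+$ is a finite product of exponentials of triangular matrices. Every $A$ near $A_0$ is obtained by appending one more factor, whose exponent is the matrix logarithm of $A_0^{-1}A$. Taking a finite cover of $\mathcal K$ and padding with zero exponents, we obtain

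$$A=e^{Z_1(A)}\cdots e^{Z_J(A)},$$

where $J$ is fixed and the $Z_l$ are triangular-valued Borel functions bounded in norm by some $c$.

Put $\rho'=2e^{Jc}\rho$. Let $\chi_i$ be a smooth function on $\mathbb R^{n_i}$ that equals one for $\|x^i\|\le\rho'/2$ and zero for $\|x^i\|\ge\rho'$. For triangular $Z$ with $\|Z\|\le c$, consider the triangular vector field

$$V_Z^j(x)=(Zx)^j\prod_{i\preceq j}\chi_i(x^i).$$

Each component is compactly supported in the variables on which it depends. Hence $V_Z$ and its derivative are uniformly bounded. The time-one map is therefore a diffeomorphism, and both it and its inverse have uniformly bounded derivatives. It is triangular, because for each $j$ the blocks $i\preceq j$ form an autonomous subsystem.

Let $g_A$ be the composition of the time-one maps for $Z_1(A),\dots,Z_J(A)$, in the order of the product above. A trajectory starting in $\mathbb B(\rho)$ stays in $\mathbb B(\rho'/2)$, where the vector fields are linear. All the vector fields vanish when $\|x^i\|\ge\rho'$ for every $i$. The three properties follow. ∎

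### C. Proof of Theorem 2

Time is divided into rounds of length $T+1$. In the first $T$ steps of a round, the Jacobians are close to matrices that the coder knows in advance. The last step repacks the state and tolerates any Jacobian in the support of $\eta$. This freedom is used to make the Jacobian law exactly $\eta$.

**Step 1: Parameters.** Let $\mathcal K$ be the support of $\eta$, and put $\sigma=1+\max_{A\in\mathcal K}\|A\|$. Choose $\epsilon>0$ with $\Lambda(\eta)+2k\epsilon<\log M$. With $r_i$ and $\kappa_{ij}$ from Lemma 3, set

$$a_{ij}=\lceil2^{T\kappa_{ij}}\rceil,\qquad b_i=\lceil2^{T(r_i+2\epsilon)}\rceil,$$

and define $v_i$ by (11).

For a word $(A_0,\dots,A_{T-1})\in\mathcal K^T$, write $\Pi=A_{T-1}\cdots A_0$. Let $\mathcal T$ be the set of words with $\det\Pi_{ii}\le2^{T(\lambda_i+\epsilon)}$ for all $i$. Fix $T$ so large that

$$3^N\prod_ib_i\le M^T,\qquad(8\sigma)^{n_i}\,2^{T(\lambda_i+\epsilon)}<b_iv_i\ \text{ for all }i,\qquad\eta^{\otimes T}(\mathcal T)>\frac T{T+1}. \tag{13}$$

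The first inequality holds for large $T$ by the choice of $\epsilon$. The second holds because (8) gives $\lim_T\frac1T\log(b_iv_i)\ge\lambda_i+2\epsilon$. The third holds because, by Hoeffding's inequality, the complement of $\mathcal T$ has exponentially small measure.

Next change coordinates by $x^i\mapsto\gamma^ix^i$, where $0<\gamma<1$. This multiplies the block $A_{ji}$ by $\gamma^{j-i}$. It preserves diagonal blocks and does not increase the norm of a triangular matrix, so (13) and $\|A\|\le\sigma-1$ remain true. It suffices to prove the theorem in the new coordinates.

As $\gamma\to0$, the off-diagonal blocks of $\Pi$ tend to zero uniformly over all words, while the $\Pi_{ii}^{-1}$ remain bounded. We may therefore assume that, for every word,

$$\Pi\,\mathbb B(\sigma)\subseteq\prod_i\Pi_{ii}[-2\sigma,2\sigma]^{n_i}. \tag{14}$$

**Step 2: Cutting.** We claim that there is a multiple $d$ of $\prod_Ea_{ij}$ with the following property, where $\delta=1/(4d)$. For each word in $\mathcal T$ there are a pile $K$ and a set $\mathcal U\subset\mathbb R^N$, with $|\mathcal U|\le M^T$, such that

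$$\text{for every }z\in\mathbb B(\sigma)\text{ there is }u\in\mathcal U\text{ with }\ \Pi z+u+\mathbb B(\delta)\subseteq K. \tag{15}$$

Slice $[-2\sigma,2\sigma]^{n_i}$ into $b_i$ equal slabs. The $i$-th factor on the right of (14) is then a union of $b_i$ translates of one parallelepiped $S^i$. By (13),

$$m(S^i)\le(4\sigma)^{n_i}2^{T(\lambda_i+\epsilon)}/b_i<2^{-n_i}v_i .$$

The $1/d$-neighborhood of $S^i$ lies in the image under $\Pi_{ii}$ of the slab enlarged by $\|\Pi_{ii}^{-1}\|/d$. For one sufficiently large $d$, this neighborhood thus has measure at most $2^{-n_i}v_i$, for all $i$ and all words in $\mathcal T$. Consequently $S^i$ meets at most $v_id^{n_i}$ cubes of the grid of mesh $1/(2d)$.

Color these grid cubes by their integer coordinates modulo 3, using $3^{n_i}$ colors. Enlarge each about its center to side $1/d$. The enlarged cube contains the $\delta$-neighborhood of the original. Enlarged cubes of the same color are disjoint, since their centers are at least $3/(2d)$ apart.

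Translate the color classes far away from each other, and add further disjoint cubes until there are exactly $v_id^{n_i}$. Call the union $K^i$, and put $K=\prod_iK^i$.

In block $i$, a point is moved into $K^i$, together with its $\delta$-neighborhood, by a translation that depends only on its slab and its color. Over all blocks, this uses at most $\prod_i3^{n_i}b_i\le M^T$ translations. This proves (15).

**Step 3: A schedule with average $\eta$.** Consider the recursion $z_{t+1}=A'_tz_t+\xi_t$, with $z_0\in\mathbb B(\sigma)$, $A_t'\in\mathcal K$ and $\|\xi_t\|\le1$. By induction, $\|z_t\|\le\sigma^{t+1}$. By uniform continuity, there is $\zeta\in(0,1]$ such that for every word $(A_t)\in\mathcal K^T$,

$$\|A_t'-A_t\|\le\zeta\ \text{ and }\ \|\xi_t\|\le\zeta\ \text{ for all }t<T\quad\Longrightarrow\quad\|z_T-\Pi z_0\|\le\delta. \tag{16}$$

A scalar change of coordinates does not affect Jacobians. So we may assume that the prescribed additive noise is supported in $\mathbb B(\zeta)$. Its density is bounded by some number $b_0$.

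Partition $\mathcal K$ into finitely many Borel cells of diameter at most $\zeta$. Call a product of cells $\alpha=\alpha_0\times\dots\times\alpha_{T-1}$ *good* if it meets $\mathcal T$ and has positive $\eta^{\otimes T}$-measure. For each good $\alpha$, select a word in $\alpha\cap\mathcal T$. Denote its product by $\Pi_\alpha$, and its pile and translation set from Step 2 by $K_\alpha$ and $\mathcal U_\alpha$.

By (13), the good products have total measure greater than $T/(T+1)$. Hence there are rational numbers $p_\alpha$, indexed by the good products, with

$$0\le p_\alpha\le\frac{T+1}T\,\eta^{\otimes T}(\alpha),\qquad\sum_\alpha p_\alpha=1 .$$

The sum of $\eta^{\otimes T}(\alpha)\sum_{t<T}\eta(\cdot\mid\alpha_t)$ over all products of positive measure equals $T\eta$. Therefore

$$\eta_*=(T+1)\,\eta-\sum_\alpha p_\alpha\sum_{t<T}\eta(\cdot\mid\alpha_t)$$

is a nonnegative measure on $\mathcal K$. Its total mass is one.

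Make a finite list $\alpha(0),\dots,\alpha(J-1)$ in which each good $\alpha$ appears with frequency $p_\alpha$, and put $\tau=J(T+1)$. Write a *phase* $s\in[0;\tau-1]$ as $s=l(T+1)+t$ with $t\in[0;T]$, and define

$$(\eta_s,K_s)=\begin{cases}\big(\eta(\cdot\mid\alpha(l)_t),\ \mathbb B(\rho)\big),&t<T,\\[2pt] \big(\eta_*,\ K_{\alpha(l)}\big),&t=T.\end{cases}$$

Here $\rho>\sigma^{T+1}$ is chosen so that $\mathbb B(\rho)$ contains all the piles $K_\alpha$. By construction,

$$\frac1\tau\sum_{s<\tau}\eta_s=\eta. \tag{17}$$

**Step 4: The system.** Take $\rho'$ and $g_A$ from Lemma 7, and then $c_s$ and $F$ from Lemma 6. For $W=(W_0,\dots,W_{\tau-1})\in\mathcal K^\tau$, let $G_W$ be the composition over $s$ of the maps

$$x\mapsto c_s+g_{W_s}(x-c_s).$$

Every factor other than the $s$-th fixes $c_s+\mathbb B(\rho')$ pointwise. Hence

$$G_W(c_s+z)=c_s+W_sz\qquad\text{for }z\in\mathbb B(\rho). \tag{18}$$

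Let the noise be $w=(W,\xi)$, where $W_0,\dots,W_{\tau-1},\xi$ are independent and $W_s$ has law $\eta_s$. Define

$$f(x,w)=G_W(F(x))+\xi .$$

This system is time-invariant, and each $f_w$ is $C^\infty$. It satisfies (A1), (A4), statement (b) and the determinant bound in (c).

**Step 5: The policy.** The phase at time $t$ is $s=t\bmod\tau$. We call $x_t-c_s$ the *relative state*. At every step, the controller applies the offset $c_{(t+1)\bmod\tau}-c_s$, which needs no communication.

Consider a round with label $\alpha$. Number its relative states $z_0,\dots,z_T$, and let $z_{T+1}$ be the first relative state of the next round. Suppose $z_0\in\mathbb B(\sigma)$.

The coder takes the first $u\in\mathcal U_\alpha$, in a fixed ordering, that satisfies (15) for $z_0$. The condition is closed in $z_0$, so this choice is Borel. The coder sends the index of $u$ with the first $T$ symbols of the round. On receiving the last of them, at step $T-1$ of the round, the controller adds $u$ to its offset. In all unspecified cases, both use fixed default values.

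During the first $T$ steps, the relative state has norm at most $\sigma^T<\rho$. So $F$ is the identity near the state, and (18) applies. Apart from the added vector $u$, the relative state follows the recursion of Step 3, with the matrix at step $t$ almost surely in $\alpha_t$. By (15) and (16),

$$z_T\in\Pi_\alpha z_0+u+\mathbb B(\delta)\subseteq K_\alpha .$$

In the last step, $F$ acts as a translation near the state and brings the relative state into $\mathbb B(1)$. Then (18) applies again, and

$$\|z_{T+1}\|\le(\sigma-1)+\zeta\le\sigma .$$

Thus, if $x_0\in\mathbb B(\sigma)$, every round almost surely starts with its relative state in $\mathbb B(\sigma)$. At every time $t$, of phase $s$, the map $f_{w_t}$ is affine near $x_t$, and

$$Df_{w_t}(x_t)\text{ is the component }W_s\text{ of }w_t. \tag{19}$$

This proves (a) for any initial law on $\mathbb B(\sigma)$.

**Step 6: Ergodicity.** The policy has period $\tau$ and uses only data from the current round. Hence $(x_{n\tau})_{n\ge0}$ is a time-homogeneous Markov chain on $\mathbb B(\sigma)$. The last additive noise variable in a period is independent of the other terms in the last update. So every transition probability of the chain has a density bounded by $b_0$.

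The probability densities on $\mathbb B(\sigma)$ bounded by $b_0$ form a non-empty, convex, weakly compact subset of $L^2$. The transition operator is bounded and linear on $L^2(\mathbb B(\sigma))$, and it maps this set into itself. By the Markov–Kakutani theorem, it has a fixed point there.

The fixed points form a weakly compact convex set, which contains the density of every invariant probability. By the Krein–Milman theorem, this set has an extreme point. Take that as the law $\pi_0$ of $x_0$, with $x_0$ independent of the i.i.d. noise. This gives (A2), (A3) and the rest of (c). A Markov chain started from an extreme invariant probability is stationary and ergodic.

The law $\mu$ of the full path is now $\theta^\tau$-invariant. So the process is AMS, with

$$Q=\frac1\tau\sum_{s<\tau}\mu\circ\theta^{-s}.$$

Let $A$ be a Borel set of paths with $\theta^{-1}A=A$, and let $h(x)$ be the probability that the closed-loop path started at $x$ lies in $A$. By periodicity and invariance, the conditional probability of $A$ given $x_0,w_0,\dots,w_{n\tau-1}$ is $h(x_{n\tau})$. By martingale convergence, $h(x_{n\tau})\to\mathbb 1_A$ almost surely.

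Up to a null set, $A$ is therefore the invariant event $\{h(x_{n\tau})\to1\}$ of the ergodic chain. Hence $Q(A)=\mu(A)\in\{0,1\}$, and the process is AMS ergodic.

Finally, $x_s$ and $w_s$ are independent for each $s$. So $Q\times\nu$ is the average over $s<\tau$ of the laws of $(x_s,w_s)$. By (19) and (17), the Jacobian law is $\eta$. ∎

### D. Proof of Corollary 2

Suppose $p$ corresponds to a closed set $I$ and $p\in\Gamma$. Then the integrand in (4) is $\ell_I$ and is bounded below, so Theorem 1 applies. Otherwise there are two cases.

**Case 1:** *Some block contains one coordinate in $p$ and another outside $p$.* Use the matrix of Example 1 on these two coordinates, in that order, and multiplication by $\frac12$ on all other coordinates. This stable invertible matrix belongs to both classes. With Gaussian noise and the stationary initial law, the system is ergodic at capacity zero. Its principal minor on $p$ is the constant $2^{1-|p|}a$, which can be arbitrarily large.

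**Case 2:** *$p$ corresponds to a set $I$ of blocks that is not closed.* We are then in the injective class. Choose $(i,j)\in E$ with $i\in I$ and $j\notin I$. Consider the partial order whose only strict relation is $i\prec j$. Maps that are triangular for it are also triangular for the original order.

For $a>0$, let $A$ be block diagonal with $\det A_{ii}=2^a$, $\det A_{jj}=2^{-a}$, and identity blocks elsewhere. Let $\eta$ be the point mass at $A$. Every closed set that contains $i$ also contains $j$, so $\Lambda(\eta)=0$. Theorem 2 for the smaller order gives an AMS ergodic closed loop with $M=2$.

Only block $j$ can be an exception in Theorem 2(c), so $p\in\Gamma$. The left side of (4) equals $a$, which is arbitrary. ∎

## V. CONCLUSIONS

For the two classes considered here, splitting the Jacobian gives a valid capacity bound precisely along closed sets of blocks. For every compactly supported Jacobian law with positive block determinants, each noiseless channel with capacity strictly above the resulting bound $\Lambda(\eta)$ stabilizes some smooth system with that law. This is optimality over a class of systems. A particular plant may need more capacity, but a proof of that must use more than its Jacobian law and its block structure.

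Three questions remain open. First, we do not decide the case $\log M=\Lambda(\eta)$, which leaves a gap of one symbol in Corollary 1 when $2^{\Lambda(\eta)}$ is an integer. Second, the construction does not cover noisy channels, laws with non-compact support, or negative block determinants, although the lower bound does. Third, it allows all the coordinates within a block to interact. A prescribed sparse pattern inside a block, such as a ring, may force a larger bound.
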